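# Domain Complexity of Causal Matching via the Dual VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matching trains a representation to agree on inputs that show the same object in different domains. Its guarantee excludes domains that act deterministically, such as rotations, where a model can fit every training domain without being invariant. Mahajan, Tople and Sharma (2021) conjectured that limiting model size removes such solutions once there are enough domains. We determine how many are enough.

Suppose an input leaks a bounded amount of information about its domain. Then, for every feature class, the number of matched domains needed to learn an invariant representation that keeps all stable features is the *dual* VC dimension of the class, up to a logarithmic factor at fixed accuracy. For ReLU networks of width $w$ and depth $L\le w$, with $q$ non-causal factors and leakage $\kappa\le w^2L^2$, this number is
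$$\Theta\Big(\frac{\kappa}{\log 2\kappa}\,qL\log w\Big).$$
No bound on the weights is needed. Without a bound on leakage, the dependence on width becomes quadratic. The main tool is a generalization bound across domains in terms of the von Neumann entropy of the average learnt kernel.

## 1. Introduction

In domain generalization, a model is trained on a few data distributions and must work on new ones. Mahajan et al. (2021) argue that the right way to achieve this is to match *objects*: two inputs that come from the same object should receive the same representation.

Their Theorem 1 justifies this objective under the assumption that domains act on objects stochastically. In a comment after its proof, they observe that the assumption fails on Rotated MNIST, where a network can undo each training rotation separately. They conjecture that model-size regularization rules this out as the number of domains grows. The deterministic case is a central one, since fixed cameras, scanners and augmentations all act in this way.

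A parameter-counting argument suggests that one needs about as many domains as the network has weights. We show that the VC dimension, which underlies that argument, is the wrong quantity. The right one is the dual VC dimension, which measures how finely the class can subdivide its *inputs*. It can be exponentially smaller or larger than the VC dimension. For a network, the relevant value is about the logarithm of the number of linear regions along the non-causal directions.

**Contributions.**

1. A bound on the matching penalty in unseen domains, valid for every learning algorithm and for arbitrary domain mechanisms of bounded leakage (Theorem 1).
2. A characterization, for every feature class, of the number of matched domains needed, attained by a greedy algorithm (Theorem 2).
3. A quantitative form of the conjecture for ReLU networks, with matching lower bounds (Theorem 3).

## 2. Related Work

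**Learning from matches.** Object-conditional penalties are due to Heinze-Deml and Meinshausen (2021) and Mahajan et al. (2021). Von Kügelgen et al. (2021) identify content from pairs when style is resampled from a density, which excludes finitely many deterministic domains. Bai et al. (2025) give finite-pair guarantees when the unstable features form a linear subspace.

**Counting domains.** For Gaussian models, Rosenfeld et al. (2021) show that invariant risk minimization needs linearly many domains. Chen et al. (2022) need only logarithmically many under generic covariance shifts. Parulekar et al. (2023) give PAC bounds for linear structural equation models. For general classes, Dwork et al. (2025) characterize the number of *unmatched, labelled* domains needed for one classification task. Their domain shattering dimension is at most the VC dimension up to a margin factor. Shao et al. (2022) count examples under transformation invariance. These results do not address the number of matched domains needed to learn a nonlinear representation.

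**Logarithmically many transformations.** The closest results concern groups. By Alon and Roichman (1994), $O(\log|G|)$ random elements of a finite group $G$ form an expander. Tahmasebi and Weber (2026) show that this many transformations enforce approximate symmetry by averaging, and Tahmasebi et al. (2026) study partial augmentation. Matrix Chernoff bounds (Ahlswede and Winter, 2002) give similar results for any finite-dimensional linear space of features. We assume no group and no linear structure, and we obtain lower bounds for every class.

**Other work.** Theorem 1 follows the pattern of information-theoretic generalization bounds (Xu and Raginsky, 2017). Its entropy argument is inspired by Nayak's (1999) bound for quantum random access codes, which Aaronson (2007) applied to learning quantum states. Bach (2022) studies the entropy of kernel operators. We also use Dudley's (1978) packing argument, an entropy increment as in Tao (2006), and the folding constructions of Montúfar et al. (2014) and Telgarsky (2016).

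## 3. Insufficiency of matching on a few domains

Let $x^{(d)}\in\mathcal X$ be the view of a random object in domain $d$. As in MatchDG, matches are taken relative to a base domain, denoted $0$. The training domains $d_1,\dots,d_m$ and the test domain are drawn independently from an unknown distribution $\mathcal P$.

A representation $\Phi$ maps inputs to unit vectors of a separable real Hilbert space. Its matching penalties are
$$\Delta_d(\Phi)=\mathbb E\big[1-\langle\Phi(x^{(0)}),\Phi(x^{(d)})\rangle\big],\qquad \hat\Delta(\Phi)=\frac1m\sum_{i=1}^m\Delta_{d_i}(\Phi),\qquad \Delta(\Phi)=\mathbb E_{d\sim\mathcal P}\,\Delta_d(\Phi).$$
A finite-valued representation is coded one-hot, so that $\Delta_d(\Phi)=\Pr[\Phi(x^{(0)})\ne\Phi(x^{(d)})]$.

Throughout, $c_0,C>0$ are absolute constants and depth is the number of hidden layers. We make the usual measurability conventions of VC theory.

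### 3.1 A simple counter-example

Undoing each training rotation requires recognizing the domain from the input. Matching can fail even when that is impossible. Give each object a uniform pose $t$, independent of its causal features $x_c$, and let
$$x^{(\theta)}=(x_c,\cos(t+\theta),\sin(t+\theta)),$$
with $\mathcal P$ uniform over angles $\theta$. All domains have the same input distribution.

**Proposition 1.** *For any $m$ training angles and any integer $Q\ge2$, there is a binary feature $\varphi$ that ignores $x_c$ and has $\hat\Delta(\varphi)\le2/Q$ but $\Delta(\varphi)=1/2$. It is the sign of a ReLU network of width 3 and depth at most $m\log_2Q+2$.*

The proof is in Suppl. A.1. A few extra layers per domain therefore defeat the penalty. We will see that at fixed depth, the same failure requires width exponential in $m$.

## 4. An Entropy View of Causal Matching

### 4.1 Data-generating process

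We use the structural causal model (SCM) of Mahajan et al., with one population of objects viewed in every domain:
$$o\sim\mu,\qquad x_c=g_{xc}(o),\qquad x_a=g_{xa}(d,o,\xi),\qquad x^{(d)}=g_x(x_c,x_a).$$
The functions are arbitrary and unknown. The noise $\xi$ is drawn afresh for each view and may be absent. The *fibre* $\mathcal X_c$ is the range of $g_x(c,\cdot)$.

**Definition 1.** The SCM has *leakage at most* $\kappa$ if each fibre carries a probability measure $\nu_c$ such that
$$\operatorname{Law}(x^{(d)}\mid x_c=c)\le\kappa\,\nu_c\quad\text{for all }d.$$
We write $\kappa=\infty$ when nothing is assumed.

Thus $\log\kappa$ bounds the maximal leakage (Issa et al., 2020) from domain to input, given $x_c$. The example above has $\kappa=1$. If the pose is uniform on an arc of length $\sigma$ and the angles lie in an arc of length $\alpha$, then $\kappa\le1+\alpha/\sigma$. The condition concerns single views, and allows one view to be a deterministic function of another.

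### 4.2 Bounding the penalty in unseen domains

Let $\Phi$ be the output of any algorithm, possibly randomized and possibly using labels. Average its kernel over the training domains and the algorithm's randomness:
$$K(x,x')=\mathbb E\langle\Phi(x),\Phi(x')\rangle.$$
Let $\lambda_c$ be the equal mixture of $\nu_c$ and $\operatorname{Law}(x^{(0)}\mid x_c=c)$. The eigenvalues of $K$ on $L^2(\lambda_c)$ are nonnegative and sum to one. Let $S_c$ be their Shannon entropy.

We say that a class $\mathcal F$ of binary features has *growth* $(B,V)$ on a set, with $B\ge2$ and $V\ge1$, if any $s\ge1$ of its members take at most $(Bs)^V$ joint values there.

**Theorem 1.** *Let the leakage be at most $\kappa<\infty$.*

*1. If $S_c\le S$ for all $c$, then*
$$\Big(\sqrt{\mathbb E\Delta}-\sqrt{\mathbb E\hat\Delta}\Big)^2\le\frac{(\kappa+1)S}{m},\qquad\big(\mathbb E\Delta-\mathbb E\hat\Delta\big)^2\le\frac{\kappa-1}{\log\kappa}\cdot\frac{2S}{m},$$
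*where $(\kappa-1)/\log\kappa$ is read as $1$ at $\kappa=1$.*

*2. Suppose $\mathcal F$ has growth $(B,V)$ on every fibre. One may take $S=5V\log(70BkV)$ in either of these cases:*

- *$\Phi$ is a tuple of at most $k$ members of $\mathcal F$;*
- *$k=1$ and $\Phi=G/\|G\|$, where $G$ is nonzero on the fibres, has finitely many outputs, and satisfies $\mathbf 1[\langle u,G\rangle>0]\in\mathcal F$ for all $u$.*

The proof is in Suppl. A.2. The theorem also applies to an algorithm that selects the worst representation in a class, so it is a uniform bound. The weights may store unlimited information about the training domains. Only the entropy of the average kernel is charged.

## 5. GreedyMatch: Keeping every stable feature

A constant representation has no penalty, so we also require informativeness. Call $\varphi\in\mathcal F$ *stable* if $\Delta_d(\varphi)=0$ in every domain. Every feature determined by $x_c$ is stable. Define
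$$\operatorname{err}(\varphi\mid\Phi)=\min_h\Pr\big[h(\Phi(x^{(0)}))\ne\varphi(x^{(0)})\big],\qquad\Gamma(\Phi)=\sup_{\varphi\text{ stable}}\operatorname{err}(\varphi\mid\Phi),$$
with $\Gamma=0$ if no feature is stable. As in Theorem 1 of Mahajan et al., objects are plentiful: the learner sees the joint law of $(x^{(0)},x^{(d_1)},\dots,x^{(d_m)})$.

**Definition 2.** The *domain complexity* $m^*(\mathcal F,\kappa,\varepsilon)$ is the least $m$ for which some learner outputs a finite-valued $\Phi$ with $\mathbb E\Delta(\Phi)\le\varepsilon$ and $\mathbb E\Gamma(\Phi)\le\varepsilon$, in every SCM with leakage at most $\kappa$.

These two conditions give out-of-domain accuracy. Suppose some stable feature predicts an object's label with error $\eta$. Then the best head on $\Phi$ for the base domain has error at most $\eta+\Gamma(\Phi)+\Delta(\Phi)$ in a random unseen domain. This holds for all such labels at once.

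### 5.1 A two-phase method

> **Algorithm 1: GreedyMatch**
>
> **In:** class $\mathcal F$, accuracy $\varepsilon$, matched data.
>
> **Phase I.** Start with the empty tuple $\Phi$. While some $\varphi\in\mathcal F$ has $\hat\Delta(\varphi)=0$ and $\operatorname{err}(\varphi\mid\Phi)>\varepsilon$, append $\varphi$ to $\Phi$.
>
> **Phase II.** Fit any head on $\Phi$, using labels from the base domain.

The algorithm does not need to know $\kappa$ or the fibres.

**Proposition 2.** *If $\mathcal F$ has growth $(B_0,V_0)$ on $\mathcal X$, Phase I stops after at most $(2V_0/\varepsilon)\log(2B_0V_0/\varepsilon)$ steps. Its output has $\hat\Delta(\Phi)=0$ and $\Gamma(\Phi)\le\varepsilon$.*

### 5.2 The number of domains

Say that $\mathcal F$ *shatters an $(n,r)$-grid* if there is an injection $e:\{0,\dots,r\}^n\to\mathcal X$ with the following property. For every $j\in[n]$ and every nonempty $A\subseteq[r]$, some $\varphi\in\mathcal F$ satisfies $\varphi(e(z))=\mathbf 1[z_j\in A]$ for all $z$.

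**Proposition 3.** *If $\mathcal F$ shatters an $(n,r)$-grid with $nr\ge2$, and $\varepsilon\le1/24$, then $m^*(\mathcal F,r,\varepsilon)\ge nr/(32\varepsilon)$. The hard SCMs have deterministic domains.*

The *dual VC dimension* $v^*$ is the largest number $n$ of features in $\mathcal F$ that together take all $2^n$ values. Equivalently, it is the largest $n$ for which an $(n,1)$-grid is shattered.

**Theorem 2.** *Let $\mathcal F$ have VC dimension $v$ and dual VC dimension $v^*\ge2$, and let $\varepsilon\le1/24$.*

*1. For $1\le\kappa<\infty$,*
$$\frac{v^*}{32\varepsilon}\ \le\ m^*(\mathcal F,\kappa,\varepsilon)\ \le\ \frac{C\kappa}{1+\varepsilon\log\kappa}\cdot\frac{v^*}{\varepsilon}\log\frac{v^*}{\varepsilon}.$$

*2. With no assumption on leakage, $m^*(\mathcal F,\infty,\varepsilon)\le C\,\dfrac{vv^*}{\varepsilon^2}\log^2\dfrac{vv^*}{\varepsilon}$.*

*GreedyMatch attains both upper bounds. If $v^*=\infty$, no finite number of domains suffices.*

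The proofs are in Suppl. A.3–A.5. For bounded leakage, the theorem gives $m^*=\tilde\Theta(v^*/\varepsilon)$ for every class.

The VC dimension cannot replace $v^*$. The coordinate features on $\{0,1\}^p$ have $v=\lfloor\log_2p\rfloor$, yet they need $\Omega(p)$ domains. Wide networks show the opposite gap.

## 6. Model Size and the Number of Domains

Let $\mathcal F_{w,L}$ consist of the features $\mathbf 1[G>0]$, where $G:\mathbb R^p\to\mathbb R$ is a ReLU network of width at most $w$ and depth at most $L$. The weights are unrestricted. Assume $1\le q\le p\le w$ and $w\ge2$.

An SCM has *$q$ non-causal factors* if $x_a\in\mathbb R^q$ and each $g_x(c,\cdot)$ is polynomial of degree at most $w$. The dependence on $c$ and the domain mechanism $g_{xa}$ remain arbitrary. For example, rotating an image of angular bandwidth at most $w$ is polynomial in the cosine and sine of the angle, so $q=2$. Let $m_q^*$ be the domain complexity of $\mathcal F_{w,L}$ over such SCMs.

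**Theorem 3.**

*1. Consider an SCM with $q$ non-causal factors and leakage at most $\kappa$. Let $G$ be a network of width $w$ and depth $L$ with any number of outputs, nonzero on the fibres and trained in any way. Then $\Phi=G/\|G\|$ satisfies*
$$\mathbb E\Delta(\Phi)\le2\,\mathbb E\hat\Delta(\Phi)+\frac{C\kappa\,qL\log(wL)}{m}.$$

*2. Let $w,L\ge C$, $\varepsilon\le1/24$ and $1\le\kappa\le w^2L^2$. Then*
$$\frac{c_0\,\kappa}{\log2\kappa}\cdot\frac{qL\log w}{\varepsilon}\ \le\ m_q^*(\kappa,\varepsilon)\ \le\ \frac{C\kappa}{1+\varepsilon\log\kappa}\cdot\frac{qL\log(wL/\varepsilon)}{\varepsilon}.$$

*3. For $w,L\ge C$ and fixed $\varepsilon\le1/24$, we have $m^*(\mathcal F_{w,L},\infty,\varepsilon)=\tilde\Theta(p\,w^2L^3)$.*

The proof is in Suppl. A.6. The bounds in part 2 agree up to constants when $\varepsilon$ is fixed and $L\le w$. They also agree when $\kappa$ is fixed and $w\ge\max(L,1/\varepsilon)$.

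Part 1 confirms the conjecture of Mahajan et al. under bounded leakage, with a cap on width and depth as the regularizer. The cap on width can be very loose: at fixed depth, $w$ may be exponential in $m/(\kappa q)$. Part 3 shows that finitely many domains still suffice when inputs reveal their domains. In the worst case, however, one then needs more domains than the network has weights.

## 7. Conclusion

Under bounded leakage, the dual VC dimension determines how many matched domains are needed, whether or not they act deterministically. For ReLU networks, this number is linear in depth, logarithmic in width and almost linear in leakage.

The results have limits. Test domains come from the same distribution as training domains, and GreedyMatch is not claimed to be efficient in time or in objects. The lower bounds concern keeping all stable features, so a single fully labelled task may need fewer domains. We leave open whether the logarithm in Theorem 2 is necessary, and the exact dependence on $\varepsilon$ when $\kappa$ is large.

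## References

- Aaronson. The learnability of quantum states. *Proc. R. Soc. A*, 2007.
- Ahlswede, Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
- Alon, Roichman. Random Cayley graphs and expanders. *Random Struct. Algorithms*, 1994.
- Anthony, Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.
- Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2022.
- Bai et al. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025.
- Bartlett, Harvey, Liaw, Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Blumer, Ehrenfeucht, Haussler, Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Chen, Rosenfeld, Sellke, Ma, Risteski. Iterative feature matching. *NeurIPS*, 2022.
- Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
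- Dwork, Hu, Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.
- Heinze-Deml, Meinshausen. Conditional variance penalties and domain shift robustness. *Mach. Learn.*, 2021.
- Issa, Wagner, Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.
- Lindblad. Completely positive maps and entropy inequalities. *Comm. Math. Phys.*, 1975.
- Lu, Shen, Yang, Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- Mahajan, Tople, Sharma. Domain generalization using causal matching. *ICML*, 2021.
- Montúfar, Pascanu, Cho, Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- Parulekar, Shanmugam, Shakkottai. PAC generalization via invariant representations. *ICML*, 2023.
- Rosenfeld, Ravikumar, Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
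- Shao, Montasser, Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.
- Tahmasebi, Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026.
- Tahmasebi, Weber, Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.
- Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A. Theory and Proofs

### A.1 Proof of Proposition 1

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le N\le Q^m$ such that every $N\theta_i/2\pi$ is within $1/Q$ of an integer. Let $\varphi=\mathbf 1[\cos N\omega>0]$, where $\omega$ is the observed angle.

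A phase shift of size $s\in[0,\pi]$ changes the sign of the cosine of a uniform phase with probability $s/\pi$. Hence $\Delta_{\theta_i}(\varphi)\le2/Q$ and $\Delta(\varphi)=1/2$.

For a unit vector $u$, the fold $y\mapsto y-2\operatorname{ReLU}(\langle u,y\rangle)u$ reflects one half-plane onto the other. On the unit circle it takes one layer of width 3, since $y_j=\operatorname{ReLU}(y_j+1)-1$. Folds along multiples of $\pi/N$ preserve $\cos N\omega$.

A first fold maps the circle to the angles $[0,\pi]$, which form $N$ sectors of angle $\pi/N$. When $r$ sectors remain, folding along the angle $\lceil r/2\rceil\pi/N$ leaves $\lceil r/2\rceil$ of them. After $1+\lceil\log_2N\rceil$ folds one sector remains. There $\varphi=\mathbf 1[y_1>\cos(\pi/2N)]$. ∎

### A.2 Proof of Theorem 1

A *state* is a positive operator of trace one on a separable Hilbert space. Real spaces are complexified where needed. Write $H(\rho)=-\operatorname{tr}\rho\log\rho$ and $\mathrm{KL}(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. We use two standard facts.

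- **(F1)** KL does not increase under completely positive trace-preserving maps (Lindblad, 1975).
- **(F2)** If $\rho$ is a random state with $H(\mathbb E\rho)<\infty$, then $\mathbb E\,\mathrm{KL}(\rho\|\mathbb E\rho)=H(\mathbb E\rho)-\mathbb EH(\rho)$. This follows from linearity of the trace.

**Lemma 1.** *Let $t=1/\kappa$ and $M_a=\begin{pmatrix}1&a\sqrt t\\a\sqrt t&t\end{pmatrix}$. For $a,b\in[-1,1]$,*
$$\mathrm{KL}(M_a\|M_b)\ge\max\Big\{\frac{2\,(\sqrt{1-a}-\sqrt{1-b})^2}{\kappa+1},\ \frac{\log\kappa}{\kappa-1}(a-b)^2\Big\}.$$

*Proof.* The two matrices have the same trace, so (F1) applies after scaling. Keep only their diagonals in an orthonormal basis that contains $(\sqrt t,-1)/\sqrt{1+t}$. The entry of $M_a$ at this vector is $2(1-a)/(\kappa+1)$. The first bound now follows from $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

For the second bound, the case $\kappa=1$ is Pinsker's inequality for the eigenvalues $1\pm a$ and $1\pm b$. Let $\kappa>1$. If $|b|=1$ and $a\neq b$, the divergence is infinite, so assume $|b|<1$. With $F(a)=\operatorname{tr}M_a\log M_a$, we have
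$$\mathrm{KL}(M_a\|M_b)=F(a)-F(b)-(a-b)F'(b).$$
The eigenvalues of $M_a$ are $(1+t)(1\pm u)/2$, where $u=\sqrt{(1-t)^2+4ta^2}/(1+t)$. Differentiating gives
$$F'(a)=\frac{4t}{1+t}\,a\,\gamma(a),\qquad\gamma(a)=\frac{\operatorname{artanh}u}{u}.$$
Since $\gamma$ increases with $|a|$,
$$(a\gamma)'\ge\gamma(0)=\frac{1+t}{2(1-t)}\log\kappa.$$
Thus $F''\ge2\log\kappa/(\kappa-1)$ on $(-1,1)$, which gives the second bound. ∎

**CLAIM 1.** Fix $c$, and condition all views and penalties on $x_c=c$. This does not affect the law of $(d_1,\dots,d_m,\Phi)$. Let $P_0$ be the conditional law of $x^{(0)}$, and let $\nu=\nu_c$.

*The state of a representation.* Let $\Phi_\ell$ be the coordinates of $\Phi$. On $L^2(P_0)\oplus L^2(\nu)$ define
$$\rho_\Phi=\tfrac12\sum_\ell(\Phi_\ell\oplus\Phi_\ell)(\Phi_\ell\oplus\Phi_\ell)^*.$$
This is a state because $\|\Phi(x)\|=1$.

Let $\psi(x)$ be the random vector $\Phi(x)$, viewed in the Hilbert space of square-integrable random vectors. Then $K(x,x')=\langle\psi(x),\psi(x')\rangle$. Both $\mathbb E\rho_\Phi$ and the operator $K$ on $L^2(\lambda_c)$ are Gram operators with the same nonzero spectrum as
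$$\Sigma=\int\psi(x)\psi(x)^*\,d\lambda_c(x).$$
Hence $H(\mathbb E\rho_\Phi)=S_c$.

*A domain as a channel.* Let $J_d$ be the joint law of $(x^{(0)},x^{(d)})$. Define
$$W:L^2(P_0)\oplus L^2(\nu)\to\mathbb C^2\otimes L^2(J_d),\qquad W(f\oplus g)=\big(f(x^{(0)}),\ \kappa^{-1/2}g(x^{(d)})\big).$$
By Definition 1, $W$ is a contraction. Therefore
$$\mathcal N_d(\rho)=\operatorname{tr}_{L^2(J_d)}(W\rho W^*)\ \oplus\ \operatorname{tr}\big(\rho(I-W^*W)\big)$$
is a completely positive trace-preserving map into $3\times3$ matrices. Computing its entries gives
$$\mathcal N_d(\rho_\Phi)=\tfrac12M_{1-\Delta_d(\Phi)}\ \oplus\ \tfrac12(1-1/\kappa).\tag{1}$$
By linearity, (1) also holds for a mixture of states $\rho_\Phi$, with the averaged penalty.

*Revealing the domains one at a time.* Put $\rho_i=\mathbb E[\rho_\Phi\mid d_1,\dots,d_i]$. Applying (F2) conditionally and telescoping,
$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}(\rho_i\|\rho_{i-1})=H(\rho_0)-\mathbb EH(\rho_m)\le S.\tag{2}$$

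Let $\alpha_i=\mathbb E[\Delta_{d_i}(\Phi)\mid d_1,\dots,d_i]$. Let $\beta_i$ be the function $d\mapsto\mathbb E[\Delta_d(\Phi)\mid d_1,\dots,d_{i-1}]$ evaluated at $d=d_i$. Then $\frac1m\sum_i\mathbb E\alpha_i=\mathbb E\hat\Delta$. Since $d_i$ is independent of the earlier domains, $\mathbb E\beta_i=\mathbb E\Delta$.

Apply $\mathcal N_{d_i}$ to both $\rho_i$ and $\rho_{i-1}$. By (F1), (1) and Lemma 1,
$$\mathrm{KL}(\rho_i\|\rho_{i-1})\ge\max\Big\{\frac{(\sqrt{\alpha_i}-\sqrt{\beta_i})^2}{\kappa+1},\ \frac{\log\kappa}{2(\kappa-1)}(\alpha_i-\beta_i)^2\Big\}.$$
Both expressions are jointly convex in $(\alpha_i,\beta_i)$. Average over $i$, over the domains, and finally over $c$. Jensen's inequality and (2) give part 1.

**CLAIM 2.** Define a random tuple $T$ of at most $k$ members of $\mathcal F$ as follows. In the first case, $T=\Phi$. In the second, $T=\mathbf 1[\langle u,G\rangle>0]$ for an independent standard Gaussian $u$. Let $\delta(x,x')=\Pr[T(x)\ne T(x')]$.

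A Gaussian hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$, and $1-\cos\theta\le\theta$. So in both cases
$$\|\psi(x)-\psi(x')\|^2\le2\pi\,\delta(x,x').\tag{3}$$

Suppose $N\ge2$ points of a fibre have pairwise distances $\delta>\eta$, where $0<\eta\le1$. Take $s=\lceil2\eta^{-1}\log N\rceil$ independent copies of $T$. Since $\binom N2e^{-\eta s}<1$, with positive probability they separate all pairs. Hence $N\le(Bks)^V$. Writing $y=(\log N)/V$,
$$e^y\le\frac{BkV}{\eta}(2y+1)\le\frac{4BkV}{\eta}e^{y/2},$$
and so $N\le N_\eta:=(4BkV/\eta)^{2V}$.

A maximal such set is an $\eta$-cover of the fibre. By (3), the span of its image under $\psi$ captures all but $2\pi\eta$ of the trace of $\Sigma$. Let $I$ be a random positive integer whose probabilities are the eigenvalues of $\Sigma$ in decreasing order. Then $\Pr[I>N_\eta]\le2\pi\eta$. Taking $\eta=e^{-z}/2\pi$ gives
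$$\Pr\big[\log I>2V(\log(8\pi BkV)+z)\big]\le e^{-z}\qquad(z\ge0).$$
Thus $\mathbb E\log I\le2V\log(8\pi eBkV)$. Gibbs' inequality with the distribution $1/(i(i+1))$ now yields
$$S_c\le\mathbb E\log\big(I(I+1)\big)\le\log2+2\,\mathbb E\log I\le5V\log(70BkV).\qquad∎$$

### A.3 Proof of Proposition 2

The entropy of a Bernoulli($s$) variable, in nats, is at least $\min(s,1-s)$. So the conditional entropy of $\varphi(x^{(0)})$ given $\Phi(x^{(0)})$ is at least $\operatorname{err}(\varphi\mid\Phi)$. Each step therefore raises the entropy of $\Phi(x^{(0)})$ by more than $\varepsilon$.

After $k$ steps, this entropy is at most $V_0\log(B_0k)$. With $A=V_0/\varepsilon$,
$$k\le A\log(B_0k)=A\log\frac{k}{2A}+A\log(2AB_0)\le\frac k2+A\log(2AB_0),$$
which is the stated bound.

Every appended feature has zero training penalty, so $\hat\Delta(\Phi)=0$. Every stable feature is eligible to be appended, so $\Gamma(\Phi)\le\varepsilon$ at termination. ∎

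### A.4 Proof of Proposition 3

*The SCMs.* An object is a vector $z\in\{0,\dots,r\}^n$ with independent coordinates. Each coordinate equals $0$ with probability $1/2$, and each $a\in[r]$ with probability $1/(2r)$. The base view is $e(z)$.

Let $\mathcal I=[n]\times[r]$, $N=nr$ and $s=\lceil N/2\rceil$. For $i=(j,a)\in\mathcal I$, let $T_i$ exchange the values $0$ and $a$ in coordinate $j$.

Choose a uniformly random set $U\subset\mathcal I$ of size $s$. The domains are the identity, with probability $1-8\varepsilon$, and the maps $T_i$ for $i\in U$, each with probability $8\varepsilon/s$. Put $A_j=\{a:(j,a)\notin U\}$ and
$$x_c=\big(\mathbf 1[z_j\in A_j]\big)_{j\le n},\qquad x^{(d)}=x_a=e(T_dz).$$
Every domain preserves $x_c$. So each nonconstant coordinate of $x_c$ is given by a stable member of $\mathcal F$. The law of $T_dz$ is at most $r\mu$, and the same inequality holds conditionally on $x_c$. Thus the leakage is at most $r$.

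*The two losses.* Given $\Phi$, let $\theta_{j,a}$ be the probability, over the other coordinates, that $\Phi\circ e$ takes different values at $z_j=0$ and $z_j=a$. Then $\Delta_i(\Phi)\ge\theta_i/2$, so
$$\Delta(\Phi)\ge\frac{4\varepsilon}{s}\sum_{i\in U}\theta_i.\tag{4}$$

Suppose $a\in A_j$ and the two values coincide. Then any head that predicts $\mathbf 1[z_j\in A_j]$ errs at one of the two points. Split the mass $1/2$ of $z_j=0$ equally among the $r$ values of $a$. This gives $\Gamma(\Phi)\ge\frac1{2r}\sum_{a\in A_j}(1-\theta_{j,a})$ for each $j$. Averaging over $j$,
$$\Gamma(\Phi)\ge\frac1{2N}\sum_{i\notin U}(1-\theta_i).\tag{5}$$

*Averaging over $U$.* Let $R\subseteq U$ be the set of indices seen in training, so that $\mathbb E|R|\le8\varepsilon m$. Given the training domains and $\Phi$, the set $U$ is uniform among the $s$-sets that contain $R$. Let $\bar\theta$ be the mean of $\theta_i$ over $i\notin R$.

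For a successful learner, (5) gives
$$\varepsilon\ge\frac{N-s}{2N}(1-\mathbb E\bar\theta)\ge\frac{1-\mathbb E\bar\theta}{6},$$
so $\mathbb E\bar\theta\ge3/4$. Then (4) gives
$$\varepsilon\ge4\varepsilon\,\mathbb E\Big[\Big(1-\frac{|R|}s\Big)\bar\theta\Big]\ge4\varepsilon\Big(\frac34-\frac{8\varepsilon m}{s}\Big).$$
Hence $m\ge s/(16\varepsilon)\ge nr/(32\varepsilon)$. ∎

**Comment on Proposition 3.** All these objects may belong to one class, so class labels do not remove the obstruction. It comes from within-class variation of the causal features.

### A.5 Proof of Theorem 2

**CLAIM 1.** The lower bound, and the statement for $v^*=\infty$, follow from Proposition 3 with $r=1$.

For the upper bound, run GreedyMatch. Since $\hat\Delta=0$, Theorem 1 gives $\mathbb E\Delta\le\varepsilon$ once $m\ge2\kappa S\min\{1/\varepsilon,\,1/(\varepsilon^2\log\kappa)\}$. In particular, it suffices that
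$$m\ge\frac{4\kappa S}{\varepsilon(1+\varepsilon\log\kappa)}.\tag{6}$$
By Sauer's lemma for the dual class, $s$ features take at most $(s+1)^{v^*}$ joint values. So $\mathcal F$ has growth $(2,v^*)$ on $\mathcal X$. Proposition 2 bounds the length of the tuple by $k\le C(v^*/\varepsilon)\log(v^*/\varepsilon)$. Theorem 1 then allows $S\le Cv^*\log(v^*/\varepsilon)$, and (6) gives the claim.

**CLAIM 2.** Draw an object independently of the domains, and condition on it and on $x^{(0)}$. Its $m$ training views and its test view are then i.i.d. with some law $Q$. The test view is independent of $\Phi$ and of the training views.

Each coordinate $\varphi$ of $\Phi$ has zero training penalty. So, almost surely, the set $\{x:\varphi(x)\ne\varphi(x^{(0)})\}$ contains no training view. This set lies in one of two fixed families of VC dimension $v$: the supports of members of $\mathcal F$, or their complements.

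By the $\varepsilon$-net theorem (Blumer et al., 1989), the largest $Q$-mass of a set in such a family that misses $m$ i.i.d. points has expectation at most $Cv\log(2m)/m$. A union bound over the coordinates gives $\mathbb E\Delta\le Ckv\log(2m)/m$. This is at most $\varepsilon$ for the stated $m$. ∎

### A.6 Proof of Theorem 3

**Lemma 2.** *The class $\mathcal F_{w,L}$ has growth $(11w^2,\,q(L+1))$ on the image of $\mathbb R^q$ under any polynomial map of degree at most $w$.*

*Proof.* We use the following bound (Anthony and Bartlett, 1999, Theorem 8.3). Any $N\ge q$ polynomials of degree at most $w$ in $q$ variables produce at most $2(2eNw/q)^q$ binary sign patterns.

Consider $s$ networks. Once the activation patterns of their earlier layers are fixed, the next layer has at most $sw$ pre-activations. Each is a polynomial of degree at most $w$ on $\mathbb R^q$. So each of the $L+1$ layers, counting the output, multiplies the number of patterns by at most $2(2esw^2/q)^q\le(11w^2s)^q$. ∎

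**Lemma 3.** *There are absolute constants $c_1,c_2>0$ such that the following holds for $w,L\ge C$ and every integer $1\le r\le c_1w^2L^2$. The class $\mathcal F_{w,L}$ shatters an $(n,r)$-grid inside $\mathbb R^q\times\{0\}$, with $n\ge\max\{2,\ c_2\,qL\log w/\log2r\}$.*

*Proof.* Let $b\le4r$ be the least power of two with $b\ge2r+1$. Put
$$\ell=\lfloor L/2\rfloor,\qquad u=\lfloor\log_2(w/2)\rfloor,\qquad n'=\lfloor\ell u/\log_2b\rfloor.$$
For $w,L\ge C$ we have $n'\ge2$ and $n'\ge c_2L\log w/\log2r$. Take $n=qn'$, and store $n'$ digits in each of the $q$ coordinates as
$$t=\sum_{i\le n'}2z_ib^{-i}.$$

*Extracting a digit.* On $[0,1]$, the zigzag $Z_N(t)=\operatorname{dist}(Nt,2\mathbb Z)$ is a linear combination of $N$ ReLUs. Also $Z_N\circ Z_{N'}=Z_{NN'}$, and $Z_1$ is the identity. So for $0\le j\le n'$, the function $Z_{b^j}$ is computed by $\ell$ layers of width at most $w/2$.

The tail $\tau_j=\sum_{i>j}2z_ib^{j-i}$ lies in $[0,1]$ and differs from $b^jt$ by an even integer. Hence $\tau_j=Z_{b^j}(t)$, and
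$$z_j=\tfrac12\big(b\,Z_{b^{j-1}}(t)-Z_{b^j}(t)\big).$$
Any one digit can therefore be computed with width $w$ and depth $\ell$.

*Reading a table.* For all positive integers $N$ and $L'$, any $N^2L'^2$ prescribed bits are the values at $0,1,\dots,N^2L'^2-1$ of a ReLU network of width $O(N)$ and depth $O(L')$ (Lu et al., 2021, Section 5). For small enough $c_1$, the remaining $L-\ell$ layers can thus map $z_j$ to $\mathbf 1[z_j\in A]-\frac12$, for any $A\subseteq[r]$. ∎

**CLAIM 1.** Each feature $\mathbf 1[\langle u,G\rangle>0]$ belongs to $\mathcal F_{w,L}$. By Lemma 2, Theorem 1 applies with $S\le CqL\log(wL)$. Its first inequality gives $\mathbb E\Delta\le2\mathbb E\hat\Delta+2(\kappa+1)S/m$.

**CLAIM 2.** Lemma 2, applied to the identity map, gives growth $(11w^2,p(L+1))$ on $\mathbb R^p$. By Proposition 2, GreedyMatch selects $k\le C(pL/\varepsilon)\log(wL/\varepsilon)$ features. Since $p\le w$, Lemma 2 on the fibres and Theorem 1 give $S\le CqL\log(wL/\varepsilon)$. The upper bound follows from (6).

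For the lower bound, apply Lemma 3 and Proposition 3 with $r=\min\{\lfloor\kappa\rfloor,\lfloor c_1w^2L^2\rfloor\}$. This is at least a constant multiple of $\kappa$. In the resulting SCMs, $g_x(c,\cdot)$ is the inclusion of $\mathbb R^q$ in $\mathbb R^p$, so they have $q$ non-causal factors.

**CLAIM 3.** The lower bound follows from Claim 2 with $q=p$ and $\kappa=w^2L^2$.

For the upper bound, ReLU networks with $W$ weights and depth $L$ have VC dimension $O(WL\log W)$ (Bartlett et al., 2019). Here this gives $v=O(w^2L^2\log(wL))$. Substitute this and $k=O(pL\log(wL))$ into the bound $\mathbb E\Delta\le Ckv\log(2m)/m$ from A.5. It follows that $\tilde O(pw^2L^3)$ domains suffice. ∎
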